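# The Value of Model Averaging in the Cross Section: A Sharp Threshold with Arbitrary Factor Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract**

How much can an investor gain by averaging over all $2^p$ factor models rather than shrinking all risk prices at once? We study Gaussian returns with a known but otherwise arbitrary covariance matrix. Factors enter the true model independently, and Sharpe ratios are averaged over the prior. Let $g$ be the sample size times the expected squared Sharpe ratio per true factor. With independent Gaussian slabs and $g<1$, no portfolio rule achieves more than $(1-g^2)^{-3/2}$ times the squared Sharpe ratio of ridge regression, and this constant is exact. Under Zellner's $g$-priors, the same bound holds against linear shrinkage up to a factor of two, and the advantage vanishes uniformly as $g\to0$. For $g\ge1$, no uniform bound exists under either prior. Under $g$-priors with any fixed $g$, model averaging captures a nonvanishing share of the true Sharpe ratio if and only if an explicit ridge regression does.

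*Keywords:* Model Uncertainty, Bayesian Model Averaging, Ridge Regression, Sparsity, Weak Signals

*JEL Classification Codes:* C11, G11, G12

## 1 Introduction

An investor with $p$ candidate factors has $2^p$ candidate asset pricing models. Huang and Shi (2024) compute the posterior probability of each, measure model uncertainty by the entropy of these probabilities, and recommend Bayesian model averaging (BMA) for portfolio choice. A rival approach keeps every factor and shrinks the risk prices by ridge regression (Kozak, Nagel, and Santosh, 2020). The contrast raises three questions. If a true sparse model exists, how much is that knowledge worth? How does the answer depend on the correlations among factors? Can the data reveal that such a model exists?

The obstacle is correlation. Factor libraries contain near-duplicates and near-dependencies, so the eigenvalue conditions of sparse regression theory are hard to defend. We give bounds that hold for *every* positive definite covariance matrix, any number of factors, and any inclusion probabilities.

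We use the setting most favorable to BMA: the true model and its risk prices are drawn from the investor's own prior, so that BMA is the optimal rule. Returns are Gaussian with known covariance, and factors enter independently. The signal strength is $g=Th^2/k$, where $T$ is the sample size, $h^2$ the expected squared Sharpe ratio of the true model, and $k$ its expected number of factors.

Our main result is a threshold at $g=1$. With independent Gaussian slabs and $g<1$, the largest possible ratio between the squared Sharpe ratios of BMA and ridge regression is exactly $(1-g^2)^{-3/2}$. Under the $g$-priors used by Huang and Shi, the largest ratio against the best linear rule is between one and two times that number, and it tends to one as $g\to0$. For $g\ge1$, both ratios are unbounded.

Three further results concern $g$-priors. First, an ordinary ridge regression, whose penalties match each factor's leverage to its inclusion probability, is within a factor $40(1-g^2)^{-3/2}$ of BMA for $g<1$. Second, for any fixed $g$, a single effective number of factors determines whether a nonvanishing share of $h$ can be captured. When it can, the same ridge regression captures such a share. Third, if $Th^2$ is small relative to $k^{3/4}$ and $g\le1/2$, no statistic can reliably distinguish this economy from one in which every factor is priced.

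The proofs rewrite the contribution of each included factor as a contribution of excluded ones, for which the data are pure noise. For $g$-priors, we combine this step with an exact identity that ties the nonlinear effects of correlation to the gain of the linear rule.

**Literature.** Spike-and-slab priors are used to assess sparsity by Giannone, Lenza, and Primiceri (2021), Bryzgalova, Huang, and Julliard (2023), and Dickerson, Julliard, and Mueller (2026). For independent coordinates, Abadie and Kasy (2019) compare linear and nonlinear shrinkage, and Da, Nagel, and Xiu (2024) derive feasible Sharpe ratios. The special role of variance $1+g=2$ for independent coordinates is known from mixture detection (Cai, Jeng, and Jin, 2011). Our contribution is to show that no correlation structure can lower this threshold.

With correlated regressors, exact Bayes risks are known for Gaussian random designs (Reeves and Pfister, 2019), and Shen and Xiu (2026) compare ridge and lasso under weak signals in random designs. The oracle inequalities of Leung and Barron (2006) and Rigollet and Tsybakov (2011) allow arbitrary designs. However, their error term, of order $k\log(ep/k)$, exceeds the entire signal $gk$ when $g<1$. We know of no earlier bound on the relative gain of BMA that is uniform in both the design and the sparsity.

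Averages of subset regressions have been related to shrinkage by Elliott, Gargano, and Timmermann (2013) and LeJeune, Javadi, and Baraniuk (2020). The relation to ridge is exact when subsets are drawn determinantally (Mutný, Dereziński, and Krause, 2020).

Several of our devices are borrowed. They are the representation of scores by Stein kernels (Nourdin, Peccati, and Swan, 2014), a Bernoulli analogue of the Mecke formula, the telescoping inverses of online regression (Azoury and Warmuth, 2001), the rescaling of Forster (2002), and the second-moment method (Ingster and Suslina, 2003).

## 2 Valuing Model Averaging: Theory and Method

Factor returns $f_1,\dots,f_T\in\mathbb R^p$ are i.i.d. $\mathcal N(\mu,\Sigma)$, where $\Sigma$ is known and positive definite. The risk prices $b$ satisfy $\mu=\Sigma b$, and the sample mean $\bar f$ is sufficient. Set

$$y=\sqrt T\,\Sigma^{-1/2}\bar f,\qquad \theta=\sqrt T\,\Sigma^{1/2}b,\qquad\text{so that}\qquad y\mid\theta\sim\mathcal N(\theta,I).$$

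A model is a vector $\gamma\in\{0,1\}^p$, identified with its set of factors. Let $x_j$ be column $j$ of $\Sigma^{1/2}$. Let $P_\gamma$ be the orthogonal projection onto $\mathcal X_\gamma=\operatorname{span}\{x_j:j\in\gamma\}$.

### 2.1 Prior Specification

The indicators $\gamma_j$ are independent with probabilities $q_j\in(0,1)$, and $k=\sum_jq_j$. Equal model probabilities correspond to $q_j=1/2$. Excluded factors have zero risk prices. For included factors, we consider two standard priors. Each gives $\theta\mid\gamma\sim\mathcal N(0,S_\gamma)$.

**Independent slabs.** The $b_j$, $j\in\gamma$, are independent $\mathcal N(0,g/(T\Sigma_{jj}))$. Then

$$S_\gamma=\sum_j\gamma_jw_jw_j^\top,\qquad w_j=\sqrt g\,x_j/\|x_j\|.$$

**The $g$-priors.** Following Zellner (1986) and the baseline specification of Huang and Shi (2024), $b_\gamma\sim\mathcal N(0,(g/T)\Sigma_\gamma^{-1})$. Then $S_\gamma=gP_\gamma$.

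In both cases, $h^2=\mathbb E[b^\top\Sigma b]=gk/T$.

### 2.2 Portfolio Rules and Their Sharpe Ratios

A rule is a square-integrable function $\hat b$ of the sample. Its value is $T$ times its squared out-of-sample Sharpe ratio:

$$V(\hat b)=T\,\frac{(\mathbb E[\hat b^\top\mu])^2}{\mathbb E[\hat b^\top\Sigma\hat b]}.$$

Expectations run over the model, the risk prices, and the sample. An investor who knew $b$ would obtain $Th^2=gk$.

By Cauchy–Schwarz, the best rule is the BMA estimator $\mathbb E[b\mid y]$. Write $\bar S=\mathbb E[S_\gamma]$ and $K=(I+\bar S)^{-1}$. The best rule that is linear in $\bar f$ estimates $\theta$ by $\bar SKy$. The two values satisfy

$$V_{bma}=\mathbb E\|\mathbb E[\theta\mid y]\|^2,\qquad V_{lin}=\operatorname{tr}(\bar S^2K),\qquad V_{bma}-V_{lin}=\mathbb E\|\mathbb E[\theta\mid y]-\bar SKy\|^2. \tag{1}$$

The linear rule is the Bayes rule for the *dense prior* $\theta\sim\mathcal N(0,\bar S)$, under which every risk price is nonzero. The ratio $V_{bma}/V_{lin}$ therefore measures the value of knowing that a sparse model exists.

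Upper bounds on $V_{bma}$ apply to every rule used in this economy. They cover the highest-probability model, the lasso, and BMA with a hyperprior on $g$.

### 2.3 Uncorrelated Factors

If $\Sigma=I$ and $q_j=q$, the two priors coincide. Let $\psi_0$ and $\psi_1$ be the densities of $\mathcal N(0,1)$ and $\mathcal N(0,1+g)$, and define

$$\beta(\epsilon,g)=g^2\int\frac{\epsilon\,\psi_1'(t)^2}{\epsilon\psi_1(t)+\psi_0(t)}\,dt .$$

The posterior mean of a coordinate is $-qg\psi_1'/(q\psi_1+(1-q)\psi_0)$. Hence

$$V_{bma}=k\,\beta\Big(\frac q{1-q},g\Big),\qquad V_{lin}=\frac{kqg^2}{1+qg}. \tag{2}$$

By monotone convergence, as $q\to0$,

$$\frac{V_{bma}}{V_{lin}}\longrightarrow\int\frac{(\psi_1')^2}{\psi_0}=\rho(g):=\begin{cases}(1-g^2)^{-3/2},&g<1,\\ \infty,&g\ge1.\end{cases} \tag{3}$$

## 3 Model Averaging with Weak Signals

### 3.1 Independent Slabs

Under independent slabs, the best linear rule is the ridge estimator $(\Sigma+\Lambda)^{-1}\bar f$ with $\Lambda=\operatorname{diag}(\Sigma_{jj}/(gq_j))$.

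**Proposition 1.** *(The exact value of sparsity) Under independent slabs with $g<1$, for every $p$, $\Sigma$, and $(q_j)$,*

$$V_{lin}\le V_{bma}\le(1-g^2)^{-3/2}\,V_{lin}.$$

*For every $g>0$, the supremum of $V_{bma}/V_{lin}$ over $p$, $\Sigma$, and $(q_j)$ equals $\rho(g)$.*

One might expect many weak, correlated signals to combine into evidence that a nonlinear rule could exploit. Proposition 1 shows that no such combination does better than the uncorrelated limit (3).

### 3.2 The $g$-priors

Under $g$-priors, the direction that a factor adds to a model depends on every other factor in it. The relevant summaries of $\Sigma$ are

$$\bar P=\mathbb E[P_\gamma],\qquad W=\operatorname{tr}(\bar P^2),\qquad p_*=k^2/W.$$

We call $p_*$ the *effective number of factors*. Since $0\preceq\bar P\preceq I$ and $\operatorname{tr}\bar P=k$, we have $k\le p_*\le p$. For uncorrelated factors with equal $q_j$, $p_*=p$. By (1),

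$$\frac{g^2W}{1+g}\le V_{lin}\le g^2W. \tag{4}$$

Comparison with an investor who knows $\gamma$ gives only $V_{bma}/V_{lin}\le p_*/k$. That bound can be arbitrarily large, and it does not improve as $g\to0$.

**Proposition 2.** *(The threshold under $g$-priors) Let $g<1$ and $\omega=\rho(g)-1$. Under the $g$-prior, for every $p$, $\Sigma$, and $(q_j)$,*

$$0\le V_{bma}-V_{lin}\le g^2W\big(\omega+\min\{\tfrac14,\,2\sqrt\omega\}\big). \tag{5}$$

*Consequently, the supremum of $V_{bma}/V_{lin}$ over $p$, $\Sigma$, and $(q_j)$*

1. *lies between $\rho(g)$ and $2\rho(g)$ for $g<1$;*
2. *equals $1+O(g)$ as $g\to0$;*
3. *is infinite for $g\ge1$.*

By (3), the coefficient of $\omega$ in (5) cannot be reduced. By (1), item 2 also says that the BMA portfolio converges to the linear portfolio in relative mean square.

### 3.3 A Ridge Regression for the $g$-priors

The best linear rule involves $\bar P$, which is itself an average over $2^p$ models. At the cost of a constant factor, it can be replaced by a ridge regression with diagonal penalties.

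**Proposition 3.** *(Leverage matching) There is a positive diagonal matrix $\Lambda$ with*

$$[(\Sigma+\Lambda)^{-1}\Sigma]_{jj}=q_j\quad\text{for all }j.$$

*Under the $g$-prior with any $g>0$, the rule $(\Sigma+\Lambda)^{-1}\bar f$ has value*

$$V_{ridge}\ge\frac{g^2W}{10(2+g)}.$$

*In particular, $V_{bma}\le40\rho(g)V_{ridge}$ for $g<1$.*

The penalties do not depend on $g$. They solve a convex problem in $p$ variables whose objective requires one determinant.

### 3.4 Economic Implications

The threshold $g=1$ corresponds to the sample length $T=k/h^2$. For an economy with five true factors on average and an annual Sharpe ratio $h=1$, this is five years, whatever the number of candidates.

Huang and Shi (2024) use three-year windows and equal model probabilities. Consider that design with the 153 factors of Jensen, Kelly, and Pedersen (2023) and a generous $h=2$. Then $g\approx0.157$. Under independent slabs, no rule improves on the Sharpe ratio of ridge regression by as much as two percent.

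## 4 Model Averaging beyond the Threshold

For $g\ge1$, the advantage of BMA can be large. It is still controlled by the effective number of factors.

**Proposition 4.** *(Comparison with uncorrelated factors) Let $\epsilon=k/p_*$. Under the $g$-prior, for every $g>0$, $p$, $\Sigma$, and $(q_j)$,*

$$\sqrt{V_{bma}/k}\le\big(1+3(1+g)\sqrt\epsilon\big)\sqrt{\beta(\epsilon,g)}+\tfrac{\sqrt5}{2}\,g\sqrt\epsilon. \tag{6}$$

*For fixed $g\ge1$, the supremum of $V_{bma}/k$ over all economies with a given $\epsilon$ is $(1+o(1))\beta(\epsilon,g)$ as $\epsilon\to0$. Uncorrelated factors with $q_j=\epsilon$ attain it asymptotically.*

The ratio $V/(gk)$ is the share of the true squared Sharpe ratio that a rule captures. Propositions 3 and 4 determine when this share vanishes.

**Corollary 1.** *(Learnability) Fix $g>0$. Along any sequence of $p$, $\Sigma$, and $(q_j)$ under the $g$-prior,*

$$\frac{V_{bma}}{gk}\to0\iff\frac{V_{ridge}}{gk}\to0\iff\frac{k}{p_*}\to0.$$

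## 5 Can the Data Reveal a True Model?

Let $m$ be the distribution of the sample under the $g$-prior, and let $m_0$ be its distribution under the dense prior $\theta\sim\mathcal N(0,g\bar P)$.

**Proposition 5.** *(Sparse and dense economies) For $g\le1/2$ and every $p$, $\Sigma$, and $(q_j)$,*

$$\mathrm{KL}(m\,\|\,m_0)\le g^4k=\frac{(Th^2)^4}{k^3}.$$

*Conversely, if $\Sigma=I$, $q_j=1/2$, $g\le1/2$, and $g^4k\to\infty$, the two economies can be distinguished with vanishing error. Moreover, $V_{bma}-V_{lin}\le25g^4k$ in every economy with $g\le2/5$.*

Take the calibration of Section 3.4, now with $g$-priors. Pinsker's inequality bounds the total variation distance between the two economies by $0.16$. No event defined through the entropy index, or through any other statistic of one window, changes its probability by more than that amount.

With equal model probabilities, $W\ge k/2$. The last statement then sharpens the relative advantage of BMA to $O(g^2)$.

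## 6 Conclusions

For both standard priors, the advantage of model averaging over linear shrinkage is uniformly bounded exactly when $Th^2<k$. Below that threshold, neither additional candidate factors nor any pattern of collinearity can make it unbounded.

These results assume a known covariance matrix, Gaussian returns, and independent inclusion. They concern performance averaged over the prior, and they do not bound the gain at each fixed vector of risk prices. For independent slabs, we find the largest advantage exactly. For $g$-priors, we find it within a factor of two, and we leave open whether it also equals $\rho(g)$.

## References

Abadie, A., and M. Kasy (2019): "Choosing among regularized estimators in empirical economics: The risk of machine learning," *Review of Economics and Statistics*, 101(5), 743–762.

Azoury, K. S., and M. K. Warmuth (2001): "Relative loss bounds for on-line density estimation with the exponential family of distributions," *Machine Learning*, 43, 211–246.

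Bryzgalova, S., J. Huang, and C. Julliard (2023): "Bayesian solutions for the factor zoo: We just ran two quadrillion models," *Journal of Finance*, 78(1), 487–557.

Cai, T. T., X. J. Jeng, and J. Jin (2011): "Optimal detection of heterogeneous and heteroscedastic mixtures," *Journal of the Royal Statistical Society: Series B*, 73(5), 629–662.

Da, R., S. Nagel, and D. Xiu (2024): "The statistical limit of arbitrage," NBER working paper.

Dickerson, A., C. Julliard, and P. Mueller (2026): "The co-pricing factor zoo," arXiv:2604.04430.

Elliott, G., A. Gargano, and A. Timmermann (2013): "Complete subset regressions," *Journal of Econometrics*, 177(2), 357–373.

Forster, J. (2002): "A linear lower bound on the unbounded error probabilistic communication complexity," *Journal of Computer and System Sciences*, 65(4), 612–625.

Giannone, D., M. Lenza, and G. E. Primiceri (2021): "Economic predictions with big data: The illusion of sparsity," *Econometrica*, 89(5), 2409–2437.

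Huang, J., and R. Shi (2024): "Model uncertainty in the cross section," working paper.

Ingster, Y. I., and I. A. Suslina (2003): *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer, New York.

Jensen, T. I., B. Kelly, and L. H. Pedersen (2023): "Is there a replication crisis in finance?," *Journal of Finance*, 78(5), 2465–2518.

Kozak, S., S. Nagel, and S. Santosh (2020): "Shrinking the cross-section," *Journal of Financial Economics*, 135(2), 271–292.

LeJeune, D., H. Javadi, and R. G. Baraniuk (2020): "The implicit regularization of ordinary least squares ensembles," *Proceedings of AISTATS*.

Leung, G., and A. R. Barron (2006): "Information theory and mixing least-squares regressions," *IEEE Transactions on Information Theory*, 52(8), 3396–3410.

Mutný, M., M. Dereziński, and A. Krause (2020): "Convergence analysis of block coordinate algorithms with determinantal sampling," *Proceedings of AISTATS*.

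Nourdin, I., G. Peccati, and Y. Swan (2014): "Entropy and the fourth moment phenomenon," *Journal of Functional Analysis*, 266(5), 3170–3207.

Nualart, D. (2006): *The Malliavin Calculus and Related Topics*, second edition. Springer, Berlin.

Reeves, G., and H. D. Pfister (2019): "The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact," *IEEE Transactions on Information Theory*, 65(4), 2252–2283.

Rigollet, P., and A. B. Tsybakov (2011): "Exponential screening and optimal rates of sparse estimation," *Annals of Statistics*, 39(2), 731–771.

Shen, Z., and D. Xiu (2026): "Can machines learn weak signals?," arXiv:2612.17677.

Zellner, A. (1986): "On assessing prior distributions and Bayesian regression analysis with g-prior distributions," in *Bayesian Inference and Decision Techniques*, pp. 233–243. North-Holland, Amsterdam.

## Appendix A Proofs

For matrices, $\langle A,B\rangle=\operatorname{tr}(A^\top B)$ and $\|\cdot\|$ is the Frobenius norm. We often use that $0\preceq A\preceq B$ implies $\|A\|\le\|B\|$. Write $v_j=q_j(1-q_j)$.

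Given $\gamma$, the vector $y$ has covariance $C=I+S_\gamma\succeq I$ and density $p_\gamma$. The vector $\zeta=C^{-1/2}y$ is then standard normal. The orthonormal Hermite polynomials are denoted by $\mathcal H_d$.

### A.1 Proof of Proposition 1

We first prove three lemmas that apply to both priors.

A *field* is a smooth $p\times p$ matrix function $F=F_\gamma(y)$. Define the vector

$$\delta F=-\frac{\operatorname{div}(p_\gamma F)}{p_\gamma}=FC^{-1}y-\operatorname{div}F,$$

where the divergence acts on rows. Write $F\simeq F'$ if $\mathbb E[F\mid y]=\mathbb E[F'\mid y]$ for all $y$.

**Lemma A.1.** *If $F\simeq S_\gamma$, then $V_{bma}\le\mathbb E\|\delta F\|^2$. If $F\simeq S_\gamma-\bar S$, then $V_{bma}-V_{lin}\le\mathbb E\|K\delta F\|^2$.*

*Proof.* With $m$ the marginal density of $y$,

$$\mathbb E[\delta F\mid y]=-\operatorname{div}\big(m\,\mathbb E[F\mid y]\big)/m.$$

Thus equivalent fields have the same $\mathbb E[\delta F\mid y]$. Moreover, $\mathbb E[\theta\mid y,\gamma]=S_\gamma C^{-1}y=\delta S_\gamma$, and

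$$S_\gamma C^{-1}y-\bar SKy=(K-C^{-1})y=K\,\delta(S_\gamma-\bar S).$$

Both claims follow from (1) and Jensen's inequality. □

Fix $j$ and $\gamma_{-j}$. Let $C_-$ be the covariance of $y$ when $\gamma_j=0$. Setting $\gamma_j=1$ adds $ww^\top$ to it, where $\|w\|^2=g$. Define

$$\tau_j=w^\top C_-^{-1}w\le g,\qquad t_j=w^\top C_-^{-1}y/\sqrt{\tau_j}.$$

Neither quantity depends on $\gamma_j$. The likelihood ratio of $\gamma_j=1$ to $\gamma_j=0$ is $\ell_{\tau_j}(t_j)$, where $\ell_\tau$ is the ratio of the $\mathcal N(0,1+\tau)$ density to $\psi_0$.

Under the $g$-prior, $w=\sqrt g\,u_j$, where $u_j$ is the normalized residual of $x_j$ on $\mathcal X_{\gamma\setminus j}$. In that case $\tau_j=g$ and $t_j=u_j^\top y$.

**Lemma A.2.** *Let the matrix $N_j$ depend only on $\gamma_{-j}$. If $r_0,r_1$ are smooth and $\ell_{\tau_j}r_1+r_0=\ell_{\tau_j}$, then*

$$(\gamma_j-q_j)N_j\simeq\big[(1-q_j)\gamma_jr_1(t_j)+q_j(1-\gamma_j)(r_0(t_j)-1)\big]N_j. \tag{A.1}$$

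*In particular,*

$$(\gamma_j-q_j)N_j\simeq q_j(1-\gamma_j)\big(\ell_{\tau_j}(t_j)-1\big)N_j. \tag{A.2}$$

*Proof.* Fix $\gamma_{-j}$, multiply by $\mathbb P[\gamma_j]\,p_\gamma(y)$, and sum over $\gamma_j$. Both sides of (A.1) give $v_j\,p_{\gamma\setminus j}(y)\,(\ell_{\tau_j}(t_j)-1)N_j$. For (A.2), take $r_1=0$. □

We have $\ell_\tau(t)=\mathbb E[e^{at-a^2/2}]$ for $a\sim\mathcal N(0,\tau)$. Its odd Hermite coefficients therefore vanish, and its even ones satisfy $c_{2n}^2=\binom{2n}n4^{-n}\tau^{2n}$. They increase with $\tau$, and at $\tau=g<1$,

$$\sum_{d\ge1}(d+1)c_d^2=(1-g^2)^{-3/2}-1=\omega. \tag{A.3}$$

**Lemma A.3.** *Fix $\gamma$ and let*

$$F=F_0+\sum_jr_j(e_j^\top\zeta)N_j,$$

*where $F_0$ is constant, the $e_j$ are unit vectors, and $N_j\succeq0$. Suppose that $r_j=\sum_{d\ge1}c_{jd}\mathcal H_d$ is smooth, that $|c_{jd}|\le c_d$, and that $\kappa=\sum_{d\ge1}(d+1)c_d^2<\infty$. With $N=\sum_jN_j$ and any $Z\succeq0$,*

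$$\mathbb E\big[\|Z\delta F\|^2\mid\gamma\big]\le\|ZF_0C^{-1/2}\|^2+\kappa\,\|ZNZ\|\,\|C^{-1/2}NC^{-1/2}\|.$$

*Suppose the indices form two groups whose $e_j$ are orthogonal across groups. Then the last term may be replaced by the sum of the corresponding terms for the two groups.*

*Proof.* A vector field $\xi$ in the Gaussian Sobolev space satisfies

$$\mathbb E(\xi^\top\zeta-\operatorname{div}_\zeta\xi)^2\le\mathbb E\|\xi\|^2+\mathbb E\|\nabla_\zeta\xi\|^2$$

(Nualart, 2006, Proposition 1.3.1). Apply this to each row of $ZFC^{-1/2}$. If $Y_d$ denotes the degree-$d$ Hermite component of that matrix, we obtain the bound $\sum_{d\ge0}(d+1)\mathbb E\|Y_d\|^2$.

Here $Y_0=ZF_0C^{-1/2}$. For $d\ge1$,

$$\mathbb E\|Y_d\|^2=\sum_{i,j}c_{id}c_{jd}\,(e_i^\top e_j)^d\operatorname{tr}(Z^2N_iC^{-1}N_j).$$

Terms with $e_i\perp e_j$ vanish. Each trace is at most $\|N_j^{1/2}Z^2N_i^{1/2}\|\,\|N_i^{1/2}C^{-1}N_j^{1/2}\|$ in absolute value. For any $X\succeq0$,

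$$\sum_{i,j}\|N_i^{1/2}XN_j^{1/2}\|^2=\|X^{1/2}NX^{1/2}\|^2.$$

Cauchy–Schwarz over the pairs $(i,j)$ completes the proof. □

We now prove Proposition 1.

*Proof.* Let $g<1$. By (A.2),

$$S_\gamma-\bar S\simeq\sum_jq_j(1-\gamma_j)\big(\ell_{\tau_j}(t_j)-1\big)w_jw_j^\top.$$

For $j\notin\gamma$, we have $t_j=e_j^\top\zeta$ with the unit vector $e_j=C^{-1/2}w_j/\sqrt{\tau_j}$. Also $\sum_jq_j(1-\gamma_j)w_jw_j^\top\preceq\bar S$. Lemmas A.1 and A.3 with $Z=K$ give

$$V_{bma}-V_{lin}\le\omega\,\mathbb E\big[\|K\bar SK\|\,\|C^{-1/2}\bar SC^{-1/2}\|\big]\le\frac\omega2\Big(\operatorname{tr}(\bar S^2K^4)+\operatorname{tr}\big(\bar S^2\,\mathbb E[C^{-1}]\big)\Big).$$

The second inequality uses $2ab\le a^2+b^2$ and $C^{-1}\preceq I$.

To bound $\mathbb E[C^{-1}]$, note that for any vector $a$,

$$a^\top C^{-1}a=\min_c\Big\{\Big\|a-\sum_j\gamma_jc_jw_j\Big\|^2+\sum_j\gamma_jc_j^2\Big\}.$$

Fix a deterministic $c$. Because $\|w_j\|\le1$, the expectation of the braces is at most

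$$\Big\|a-\sum_jq_jc_jw_j\Big\|^2+2\sum_jq_jc_j^2.$$

Minimizing over $c$ gives $\mathbb E[C^{-1}]\preceq(I+\bar S/2)^{-1}$.

For $x\ge0$,

$$\frac2{1+x}-\frac1{1+x/2}=\frac2{(1+x)(2+x)}\ge\frac1{(1+x)^4}.$$

Applying this to the eigenvalues of $\bar S$ yields $V_{bma}-V_{lin}\le\omega\operatorname{tr}(\bar S^2K)=\omega V_{lin}$. The statement about the supremum follows from (3). □

### A.2 Proof of Proposition 2

Reveal the indicators in order. Let $\mathcal F_j$ be generated by $\gamma_1,\dots,\gamma_j$, and let $M_j=\mathbb E[P_\gamma\mid\mathcal F_j]$. Since $P_{\gamma\cup j}-P_{\gamma\setminus j}=u_ju_j^\top$,

$$M_j-M_{j-1}=(\gamma_j-q_j)A_j,\qquad A_j=\mathbb E[u_ju_j^\top\mid\mathcal F_{j-1}].$$

Each $A_j$ is positive semidefinite with trace one. Define

$$B_j=A_j-A_j^2,\qquad R=\sum_j(\gamma_j-q_j)B_j,\qquad\Omega_0=\sum_jq_j(1-\gamma_j)A_j^2.$$

Then $0\preceq B_j\preceq I/4$ and $B_j^2\preceq A_j^2$. The matrix $B_j$ vanishes exactly when the direction added by factor $j$ is already determined by the past. Part (b) of the next lemma charges all remaining indeterminacy to $W$.

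**Lemma A.4.**

*(a)* $\mathbb E\big[\sum_{i>j}v_iA_i^2\mid\mathcal F_j\big]=M_j-M_j^2\preceq I/4$.

*(b)* $\sum_jv_j\,\mathbb E[\operatorname{tr}B_j]=W-\sum_jq_j^2$.

*(c)* $\mathbb E\|R\|^2\le W/4$.

*(d)* $\mathbb E\|\Omega_0\|^2\le W$.

*Proof.* Martingale increments are orthogonal and $P_\gamma^2=P_\gamma$, which gives (a).

Taking traces in (a) at $j=0$ gives $\sum_jv_j\mathbb E[\operatorname{tr}A_j^2]=k-W$. Subtracting this from $\sum_jv_j=k-\sum_jq_j^2$ gives (b).

Part (c) follows from (b), since $\mathbb E\|R\|^2=\sum_jv_j\mathbb E\|B_j\|^2$ and $\|B_j\|^2\le\operatorname{tr}(B_j)/4$.

For (d), expand the square and use (a):

$$\mathbb E\|\Omega_0\|^2\le\sum_jq_j^2+2\sum_j\mathbb E\big[q_j(1-\gamma_j)\langle A_j^2,M_j-M_j^2\rangle\big].$$

On $\{\gamma_j=0\}$, the matrix $M_j+A_j$ is the value that $M_j$ would take if $\gamma_j=1$, so it is at most $I$. Hence $M_j-M_j^2\preceq I-A_j$, and the inner product is at most $\operatorname{tr}(A_j^2-A_j^3)$.

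If $\alpha_1,\dots,\alpha_p$ are the eigenvalues of $A_j$, then

$$\operatorname{tr}B_j-2\operatorname{tr}(A_j^2-A_j^3)=1-3\sum_a\alpha_a^2+2\sum_a\alpha_a^3=6\sum_{a<b<c}\alpha_a\alpha_b\alpha_c\ge0.$$

Thus $\mathbb E\|\Omega_0\|^2\le\sum_jq_j^2+\sum_jv_j\mathbb E[\operatorname{tr}B_j]=W$. □

We now prove Proposition 2.

*Proof.* Let $N_j\succeq0$ be $\mathcal F_{j-1}$-measurable. By (A.2),

$$P_\gamma-\bar P\simeq\sum_j(\gamma_j-q_j)(A_j-N_j)+\sum_jq_j(1-\gamma_j)\big(\ell_g(t_j)-1\big)N_j.$$

Since $K\preceq I$, Lemmas A.1 and A.3 with $Z=I$ give

$$\frac{V_{bma}-V_{lin}}{g^2}\le\sum_jv_j\,\mathbb E\|A_j-N_j\|^2+\omega\,\mathbb E\Big\|\sum_jq_j(1-\gamma_j)N_j\Big\|^2. \tag{A.4}$$

For $N_j=A_j^2$, Lemma A.4 bounds the right side by $W(1/4+\omega)$.

It remains to prove the bound $W(\omega+2\sqrt\omega)$, and we may assume $\omega\le1/4$. For $\eta>0$, define

$$G_j=\sum_{i\le j}q_i(1-\gamma_i)B_i,\qquad\Gamma_j=(I+\eta G_j)^{-1},\qquad D_j=(I+\eta G_{j-1}+\eta q_jB_j)^{-1}.$$

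The matrix $D_j$ is $\mathcal F_{j-1}$-measurable and equals $\Gamma_j$ when $\gamma_j=0$. The $\Gamma_j$ decrease from $\Gamma_0=I$. By Lemma A.4(b), $\mathbb E[\operatorname{tr}G_p]\le W$. We apply (A.4) with $N_j=A_j^2+D_jB_jD_j$.

*The second term.* If $X\succ0$ and $Y=X+\Delta$ with $\Delta\succeq0$, then

$$X^{-1}-Y^{-1}=Y^{-1}\Delta Y^{-1}+Y^{-1}\Delta X^{-1}\Delta Y^{-1}\succeq Y^{-1}\Delta Y^{-1}.$$

Telescoping gives

$$\Omega':=\sum_jq_j(1-\gamma_j)D_jB_jD_j\preceq\eta^{-1}(I-\Gamma_p)=G_p(I+\eta G_p)^{-1}.$$

Since $x^2/(1+\eta x)^2\le x/(4\eta)$, we get $\mathbb E\|\Omega'\|^2\le W/(4\eta)$. By Lemma A.4(d),

$$\mathbb E\|\Omega_0+\Omega'\|^2\le W\Big(1+\frac1{2\sqrt\eta}\Big)^2.$$

*The first term.* Work in an eigenbasis of $D_j$, whose eigenvalues $d_a$ lie in $[0,1]$. The inequality $(1-d_ad_b)^2\le(1-d_a)+(1-d_b)$ gives

$$\|B_j-D_jB_jD_j\|^2\le2\langle I-D_j,B_j^2\rangle.$$

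Summation by parts gives

$$\sum_jv_j\mathbb E\langle I-D_j,B_j^2\rangle=\mathbb E\sum_jq_j(1-\gamma_j)\langle I-\Gamma_j,B_j^2\rangle=\mathbb E\sum_i\Big\langle\Gamma_{i-1}-\Gamma_i,\sum_{j\ge i}q_j(1-\gamma_j)B_j^2\Big\rangle.$$

By Lemma A.4(a), the conditional expectation of the innermost sum given $\mathcal F_i$ is at most $I/16+I/4\preceq I/2$. The first term of (A.4) is therefore at most $\mathbb E[\operatorname{tr}(I-\Gamma_p)]\le\eta W$.

With $\eta=\sqrt\omega/2$, the right side of (A.4) is at most

$$W\big(\omega+\sqrt\omega+\sqrt2\,\omega^{3/4}\big)\le W(\omega+2\sqrt\omega).$$

This proves (5). Together with (4), it gives

$$V_{bma}/V_{lin}\le1+(1+g)\big(\omega+\min\{\tfrac14,2\sqrt\omega\}\big).$$

This is at most $2\rho(g)$, and it is $1+O(g)$ as $g\to0$. The lower bounds follow from (3). □

### A.3 Proof of Proposition 3

*Proof.* For $s\in\mathbb R^p$, let $Y=\sum_je^{s_j}x_jx_j^\top$. Expanding in principal minors,

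$$\log\det(I+Y)-\sum_jq_js_j=\log\sum_\gamma\det(\Sigma_\gamma)\exp\Big\{\sum_j(\gamma_j-q_j)s_j\Big\}.$$

This function is convex. It is coercive because every $\det\Sigma_\gamma$ is positive and $(q_j)$ lies in the interior of the unit cube. At its minimum,

$$e^{s_j}x_j^\top(I+Y)^{-1}x_j=q_j.$$

This is the stated condition for $\Lambda=\operatorname{diag}(e^{-s_j})$. The ridge rule estimates $\theta$ by $Hy$, where $H=Y(I+Y)^{-1}$.

Put $D=(I-H)^{1/2}$ and $a_j=Dx_j/\|Dx_j\|$, so that $\sum_jq_ja_ja_j^\top=H$. Let $Z=\sum_j\gamma_ja_ja_j^\top$. Let $Q$ be the projection onto $D\mathcal X_\gamma$, and let $\bar Q=\mathbb E[Q]$. We bound both $\|H\|^2$ and $W$ in terms of $\chi=\langle\bar P,H\rangle$.

*Step 1: $\|H\|^2\le2\chi$.* Let $X=(I+H)^{-1}$. Expanding $(Q-ZX)^\top(Q-ZX)\succeq0$ and using $QZ=Z$ gives

$$Q\succeq ZX+XZ-XZ^2X.$$

Since $\mathbb E[Z]=H$ and $\mathbb E[Z^2]\preceq H+H^2$, we obtain $\bar Q\succeq H(I+H)^{-1}\succeq H/2$.

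Let the columns of $U$ be an orthonormal basis of $\mathcal X_\gamma$. Because $U^\top D^4U\succeq(U^\top D^2U)^2$,

$$\operatorname{tr}(QD^2)=\operatorname{tr}\big[(U^\top D^2U)^{-1}U^\top D^4U\big]\ge\operatorname{tr}(P_\gamma D^2).$$

The two projections have equal rank, so $\langle P_\gamma,H\rangle\ge\langle Q,H\rangle$. Hence $\chi\ge\langle\bar Q,H\rangle\ge\|H\|^2/2$.

*Step 2: $W\le10\chi$.* The nonzero eigenvalues of $Z$ are those of the Gram matrix of $\{a_j:j\in\gamma\}$. Therefore

$$\mathbb E\|Q-Z\|^2=\sum_{i\ne j}q_iq_j(a_i^\top a_j)^2\le\|H\|^2,$$

and so $\|\bar Q\|\le2\|H\|$. The matrix $DP_\gamma D$ has range $D\mathcal X_\gamma$ and is at most $I$, so $DP_\gamma D\preceq Q$. Consequently,

$$W=\|D\bar PD\|^2+2\operatorname{tr}(\bar P^2H)-\operatorname{tr}(\bar PH\bar PH)\le4\|H\|^2+2\chi\le10\chi.$$

Combining the two steps,

$$V_{ridge}=\frac{g^2\chi^2}{\operatorname{tr}[H^2(I+g\bar P)]}\ge\frac{g^2\chi^2}{\|H\|^2+g\chi}\ge\frac{g^2\chi}{2+g}\ge\frac{g^2W}{10(2+g)}.$$

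For $g<1$, (4) and (5) give $V_{bma}\le\frac54\rho(g)g^2W\le40\rho(g)V_{ridge}$. □

### A.4 Proof of Proposition 4 and Corollary 1

*Proof.* When $g\ge1$, the ratio $\ell_g$ is not square integrable. We therefore use the general form (A.1). Let $\pi=\epsilon\psi_1/(\epsilon\psi_1+\psi_0)$, and define $r_1,r_0$ by

$$r_1(t)\psi_1(t)=\int_{-\infty}^t\pi\psi_1',\qquad r_0(t)\psi_0(t)=\int_{-\infty}^t(1-\pi)\psi_1'.$$

These functions are smooth and even, and $\ell_gr_1+r_0=\ell_g$. We have $0\le r_1\le1$. Since $(1-\pi)\psi_1\le\psi_0/\epsilon$, we also have $0\le r_0\le1/\epsilon$. Their derivatives grow at most linearly.

Let $\psi$ be the $\mathcal N(0,\sigma^2)$ density and $r(t)=\sum_{d\ge0}c_d\mathcal H_d(t/\sigma)$. The Hermite recursion gives

$$\sum_{d\ge0}(d+1)c_d^2=\sigma^2\int\frac{((r\psi)')^2}{\psi}.$$

Denote this sum by $\kappa_1$ for $(r_1,\psi_1)$ and by $\kappa_0$ for $(r_0,\psi_0)$. Then

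$$\frac{\kappa_1}{1+g}+\epsilon\kappa_0=\int(\psi_1')^2\Big(\frac{\pi^2}{\psi_1}+\frac{\epsilon(1-\pi)^2}{\psi_0}\Big)=\frac{\beta(\epsilon,g)}{g^2}. \tag{A.5}$$

Let $a=\int r_1\psi_1\in[0,1]$, so that $\int r_0\psi_0=1-a$. Let $\Omega_1=\sum_j(1-q_j)\gamma_jA_j^2$, so that

$$P_\gamma=\bar P+R+\Omega_1-\Omega_0.$$

Applying (A.1) with $N_j=A_j^2$ gives $P_\gamma\simeq(1-a)(\bar P+R)+F$, where

$$F=aP_\gamma+\sum_j(1-q_j)\gamma_j\big(r_1(t_j)-a\big)A_j^2+\sum_jq_j(1-\gamma_j)\big(r_0(t_j)-1+a\big)A_j^2.$$

For $j\in\gamma$, we have $u_j\in\mathcal X_\gamma$ and $t_j=\sqrt{1+g}\,u_j^\top\zeta$. For $j\notin\gamma$, we have $u_j\perp\mathcal X_\gamma$ and $t_j=u_j^\top\zeta$. The two-group form of Lemma A.3 and Lemma A.4(d) yield

$$\mathbb E\|\delta F\|^2\le\frac{a^2k}{1+g}+(\kappa_1-a^2)\,\mathbb E\big[\|\Omega_1\|\,\|C^{-1/2}\Omega_1C^{-1/2}\|\big]+\kappa_0W.$$

Since $R$ has mean zero, Lemma A.4 gives $\mathbb E\|\bar P+R\|^2\le5W/4$. Hence $\mathbb E\|\Omega_1-P_\gamma\|^2\le9W=9\epsilon k$.

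We also have $\mathbb E\|P_\gamma\|^2=k$ and $C^{-1/2}P_\gamma C^{-1/2}=P_\gamma/(1+g)$. By Cauchy–Schwarz, the remaining expectation is at most

$$k(1+3\sqrt\epsilon)\Big(\frac1{1+g}+3\sqrt\epsilon\Big)\le\frac{\lambda^2k}{1+g},\qquad\lambda=1+3(1+g)\sqrt\epsilon.$$

By (A.5), $g^2\,\mathbb E\|\delta F\|^2\le\lambda^2k\beta(\epsilon,g)$. In addition, $\mathbb E\|\delta(\bar P+R)\|^2\le5\epsilon k/4$. Lemma A.1 and the triangle inequality give (6).

For $g\ge1$, (3) shows that $\beta(\epsilon,g)/\epsilon\to\infty$. The right side of (6) is then $(1+o(1))\sqrt{\beta(\epsilon,g)}$. Uncorrelated factors with $q_j=\epsilon$ have $k/p_*=\epsilon$. They satisfy $V_{bma}/k\ge\beta(\epsilon,g)$ by (2), because $\beta$ increases in its first argument. This proves Proposition 4.

For the corollary, dominated convergence gives $\beta(\epsilon,g)\to0$ as $\epsilon\to0$. By (6), $\epsilon\to0$ implies $V_{bma}/k\to0$. The other implications follow from

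$$V_{bma}\ge V_{ridge}\ge\frac{g^2\epsilon k}{10(2+g)}.\qquad\square$$

### A.5 Proof of Proposition 5

*Proof.* By sufficiency, we may work with $y$. Let $\gamma'$ be an independent copy of $\gamma$. Put $\Delta=K^{1/2}(P_\gamma-\bar P)K^{1/2}$, and define $\Delta'$ in the same way from $\gamma'$. Both matrices have operator norm at most one.

The vector $K^{1/2}y$ is standard normal under $m_0$. Given $\gamma$, it has covariance $I+g\Delta$. A Gaussian integral gives

$$\int\frac{m^2}{m_0}=\mathbb E\big[\det(I-g^2\Delta\Delta')^{-1/2}\big].$$

For $n\ge2$, we have $|\operatorname{tr}[(\Delta\Delta')^n]|\le\|\Delta'\|^2\le|\gamma'|+k$. Expanding the logarithm for $g\le1/2$,

$$-\tfrac12\log\det(I-g^2\Delta\Delta')\le\frac{g^2}2\operatorname{tr}(\Delta\Delta')+\frac{g^4}3(|\gamma'|+k).$$

Given $\gamma'$,

$$\operatorname{tr}(\Delta\Delta')=\sum_j(\gamma_j-q_j)\langle A_j,K(P_{\gamma'}-\bar P)K\rangle$$

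is a martingale sum with predictable coefficients in $[-1,1]$. Using $e^x\le1+x+x^2$ for $|x|\le1$ at each step,

$$\mathbb E\big[e^{g^2\operatorname{tr}(\Delta\Delta')/2}\mid\gamma'\big]\le e^{g^4k/4}.$$

Also,

$$\mathbb E\big[e^{g^4|\gamma'|/3}\big]\le\exp\{k(e^{g^4/3}-1)\}\le e^{0.34\,g^4k}.$$

Hence $\mathrm{KL}(m\|m_0)\le\log\int m^2/m_0\le g^4k$.

For the converse, let $\Sigma=I$ and $q_j=1/2$. The means of $\sum_jy_j^4$ in the two economies differ by $3pg^2/4$, and both variances are $O(p)$. Chebyshev's inequality gives a consistent test when $g^4p\to\infty$.

For the last statement, let $y_s$ equal $\theta$ plus an independent standard Brownian motion at time $s$. Let $m_s$ be its density and $K_s=(sI+\bar S)^{-1}$. Define

$$\xi_s=\nabla\log m_s(y_s)+K_sy_s,\qquad\mathcal K(s)=\mathrm{KL}\big(m_s\,\|\,\mathcal N(0,K_s^{-1})\big).$$

De Bruijn's identity gives $\mathcal K'(s)=-\mathbb E\|\xi_s\|^2/2$. Tweedie's formula and (1) give $\mathbb E\|\xi_1\|^2=V_{bma}-V_{lin}$.

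For $s<1$,

$$\mathbb E[\nabla\log m_s(y_s)\mid y_1]=\nabla\log m_1(y_1),\qquad\mathbb E[y_s\mid y_1]=y_1+(1-s)\nabla\log m_1(y_1).$$

Thus $\mathbb E[\xi_s\mid y_1]=K_sK_1^{-1}\xi_1$. Since $K_sK_1^{-1}\succeq I$, it follows that $\mathbb E\|\xi_s\|^2\ge\mathbb E\|\xi_1\|^2$.

After rescaling, time $s$ corresponds to signal strength $g/s$. Integrating over $s\in[4/5,1]$ gives, for $g\le2/5$,

$$V_{bma}-V_{lin}\le10\,\mathcal K(4/5)\le10\,(5g/4)^4k\le25g^4k.\qquad\square$$
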